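# The magic cost of trade-off coding for classical and quantum information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding classical and quantum information jointly over an entanglement-assisted channel can outperform time-sharing. We ask how far from a stabilizer operation the encoder must be to obtain this gain. We measure the encoder's magic by stabilizer nullity and leave the decoder unrestricted. Our first result is the exact capacity region of the qubit dephasing channel for four resources: bits, qubits, ebits, and magic. As the magic rate grows from zero to one, the region interpolates linearly between the time-sharing region and the unrestricted region of Hsieh and Wilde. Every point of their trade-off curve, other than its endpoints, therefore requires at least $n-o(n)$ $T$ gates for $n$ channel uses. Our second result covers every qubit Pauli channel with error probability $0<\varepsilon\le 1/100$, including depolarizing channels. On these channels, stabilizer encoders achieve exactly the time-sharing region, unrestricted encoders do strictly better even without entanglement, and one unit of magic is worth at most one ebit. The proof rests on a sharp entropy inequality for stabilizer codes.

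## I. Introduction

A noisy quantum channel can carry bits and qubits together, and shared entanglement can raise both rates. Devetak and Shor found the trade-off between classical and quantum communication [2]. Shor found the trade-off between classical communication and entanglement [3], and Devetak, Harrow, and Winter found the one between quantum communication and entanglement [4]. Hsieh and Wilde unified these results with their classically-enhanced father protocol [1]. They computed the three-dimensional capacity region of the qubit dephasing channel and showed that it is larger than the region obtained by time-sharing.

For a Pauli channel, the protocols between which one time-shares all have stabilizer encoders. It is thus reasonable to look for trade-off codes of the same kind. Kremsky, Hsieh, and Brun built stabilizer codes for all three resources, in the hope of reaching rates above time-sharing [5], and Wilde and Brun built convolutional ones [6]. Hsieh and Wilde compared the two constructions. They conjectured that codes aiming at the optimal trade-off need only encode the classical message in ancilla qubits.

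This leaves a prior question open. Can stabilizer operations produce the trade-off gain at all? If they cannot, what does each unit of non-stabilizer resource, or *magic*, buy?

In this article, we treat the magic of the encoder as a fourth rate $M$. We measure it by stabilizer nullity [7], [8], which is a lower bound on the number of $T$ gates. For the dephasing channel we determine the region at every $M$. The optimal strategy spends one unit of magic on each of a fraction $M$ of the channel uses and time-shares on the rest. No Clifford circuit can spread the magic to better effect. In particular, neither family in [5], [6] beats time-sharing on this channel, wherever it places the classical message.

We then determine the complete stabilizer region of every qubit Pauli channel with error probability at most $1/100$. This is harder, because these channels need not be degradable and the converse must handle all degenerate codes. The region has the same form as the erasure-channel region of [1].

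Earlier work on the capacity of stabilizer codes concerns quantum communication alone. Hamada gave a regularized formula for the depolarizing channel [9], and Tomamichel proved a strong converse for Pauli channels [10]. Recent papers show that the hashing rate is optimal at low noise, among stabilizer codes [11], [12] and among all codes [13]. The result closest to ours is in [12]. In the notation of Section V, it states that $D_E\le D_B$ for depolarizing noise with error probability up to $(2-\sqrt3)/4$. The trade-off problem requires the best constant in this inequality, which tends to zero with the noise. We find that constant, on a smaller range of error probabilities, for all qubit Pauli channels.

Bu and Jaffe studied magic in the environment of a channel [14], and Shaya and Baghali Khanian restricted the coherence of the code [15]. A classical relative of our question at $M=0$ is the Ancheta–Massey problem, which asks whether linear lossy compressors can beat time-sharing [16].

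The article is organized as follows. Sections II and III fix the notation and the communication task, and Section IV states the two capacity theorems. Section V proves the converses and Section VI the direct coding theorem. Section VII derives the cost of beating time-sharing. We close with open questions.

## II. Definitions and Notation

Logarithms have base two unless indicated, and $h$ is the binary entropy. We label the qubit Pauli operators by $V=\mathbb F_2^2$ and write $\sigma_v$ for the Hermitian Pauli operator with label $v\in V^n$. The symplectic form $\langle u,v\rangle$ is zero when $\sigma_u$ and $\sigma_v$ commute and one otherwise. A subspace $S\subseteq V^n$ is *isotropic* if $S\subseteq S^\perp$. The letter $P$ denotes a nonzero element of $V$, and $P_i\in V^n$ has $P$ at site $i$ and zeros elsewhere.

A *qubit Pauli channel* $\mathcal N^{A'\to B}$ applies $\sigma_e$ for a random $e\in V$. Its parameters are
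$$
\varepsilon=\Pr\{e\ne0\},\qquad Q_0=1-H(e),\qquad \chi=1-\min_P H(\langle e,P\rangle),\qquad f=\chi-Q_0 .
$$
Here $Q_0$ is the hashing rate, $\chi$ is the classical capacity [17], and $1+Q_0$ is the entanglement-assisted classical capacity [18]. Note that $f=\max_P H(e\,|\,\langle e,P\rangle)$. All channels in this article have $Q_0>0$, so that $0\le f<1$. The *dephasing channel* applies $Z$ with probability $\varepsilon\in(0,1/2)$, and it has $\chi=1$ and $f=h(\varepsilon)$. Inside an entropy, $E$ denotes the environment of the channel. Elsewhere it denotes the entanglement rate.

Classical coding, quantum coding, and their entanglement-assisted versions achieve the rate triples $(C,Q,E)$
$$
(\chi,0,0),\qquad (0,Q_0,0),\qquad (1+Q_0,\,0,\,1),\qquad \Big(0,\tfrac{1+Q_0}2,\tfrac{1-Q_0}2\Big). \tag{1}
$$
The *time-sharing region* $\mathcal T(\mathcal N)$ is the convex hull of these points and the origin, together with all points obtained by increasing $E$. Equivalently, it is the set of $C,Q,E\ge0$ with
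$$
C+2Q\le 1+Q_0, \tag{2}
$$
$$
\frac{Q_0}{\chi}\,C+Q\le Q_0+E, \tag{3}
$$
$$
C+(1+f)Q\le\chi+(1-f)E. \tag{4}
$$
Indeed, the five points satisfy (2)–(4). Their projections divide the triangle (2) of the $CQ$-plane into three triangles, on whose vertices $E\ge0$, (3), and (4) are respectively tight. Hence every solution lies above a point of the hull.

The Pauli operators that have a pure $N$-qubit state $\phi$ as an eigenvector form an isotropic subspace $G\subseteq V^N$. The *stabilizer nullity* of $\phi$ is $\nu(\phi)=N-\dim G$. It is invariant under Clifford unitaries and additive under tensor products, and it does not increase on any outcome of a Pauli measurement [7, Sec. 2.1]. A rotation $\exp(i\theta\sigma_v)$, such as a $T$ gate, raises it by at most one, because the stabilizers that commute with $\sigma_v$ survive.

## III. A General Protocol with Limited Magic

Alice holds a uniformly distributed message $m$ of $nC$ bits and $nQ$ qubits that are maximally entangled with a reference $R$. She also holds halves of $nE$ ebits, whose other halves $T_B$ belong to Bob. She applies an encoding channel $\mathcal E_m$ and sends its output $A'^n$ through $\mathcal N^{\otimes n}$. Bob applies an arbitrary instrument to $B^nT_B$ and obtains an estimate $\hat m$ and a quantum system $B_1$. The error is the trace distance between the state of $m\hat mRB_1$ and the ideal state, in which $\hat m=m$ and $RB_1$ is maximally entangled.

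Choose Kraus operators $K_{m,j}$ for each $\mathcal E_m$, and let $X=(m,j)$ record the message and the Kraus operator that occurs. Given $X=x$, the systems $A=RT_B$ and $A'^n$ are in a pure state $\phi_x$. The *magic* of the encoder is
$$
\inf\ \sum_x p(x)\,\nu(\phi_x), \tag{5}
$$
where the infimum is over Kraus decompositions.

A *stabilizer encoder* may use stabilizer ancillas, Clifford gates, adaptive Pauli measurements, discarding, and unlimited classical computation. It may depend on $m$ in any way. Its magic is zero, as one sees by measuring each qubit before it is discarded. If it also uses $t$ Pauli rotations, or $t$ ancilla qubits in an arbitrary state, then its magic is at most $t$.

A nonnegative triple $(C,Q,E)$ belongs to $\mathcal C_M(\mathcal N)$ if there are codes whose rates tend to $(C,Q,E)$, whose error tends to zero, and whose magic is at most $nM+o(n)$. These regions are closed and convex. With no bound on the magic we obtain the region $\mathcal C(\mathcal N)$ of [1].

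## IV. The Magic-Limited Capacity Theorems

Consider first the dephasing channel. An input with diagonal $(1-\mu,\mu)$ leaves the environment with entropy $\psi(h(\mu))$, where the function $\psi$ on $[0,1]$ is defined by
$$
\psi(L(x))=L(\kappa x),\qquad L(x)=h\Big(\frac{1-\sqrt{1-x}}2\Big),\qquad \kappa=4\varepsilon(1-\varepsilon). \tag{6}
$$
This follows by computing the determinant of the environment's state, with $x=4\mu(1-\mu)$. Appendix A shows that $\psi$ is strictly convex and that $0<\psi'<1$.

Let $\Gamma_1$ be the convex hull of the graph of $\psi$. Let $\Gamma_0\subset\Gamma_1$ be the chord from $(0,0)$ to $(1,f)$, and put
$$
\Gamma_M=(1-M)\Gamma_0+M\Gamma_1,\qquad 0\le M\le1 .
$$
Sums of sets are Minkowski sums. For $0\le b\le a\le1$, let $\mathcal P(a,b)$ be the set of $C,Q,E\ge0$ with
$$
C+2Q\le1+a-b,\qquad Q-E\le a-b,\qquad C+Q-E\le1-b. \tag{7}
$$

**Theorem 1.** *For the dephasing channel with $0<\varepsilon<1/2$ and for $0\le M\le1$,*
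$$
\mathcal C_M(\mathcal N)=\bigcup_{(a,b)\in\Gamma_M}\mathcal P(a,b)=(1-M)\,\mathcal T(\mathcal N)+M\,\mathcal C(\mathcal N). \tag{8}
$$
*For $M\ge1$, $\mathcal C_M(\mathcal N)=\mathcal C(\mathcal N)$.*

**Theorem 2.** *For every qubit Pauli channel with $0<\varepsilon\le1/100$,*
$$
\mathcal C_0(\mathcal N)=\mathcal T(\mathcal N),
$$
*and stabilizer encoders achieve this region. Moreover, for every $M\ge0$, if $(C,Q,E)\in\mathcal C_M(\mathcal N)$ then $(C,Q,E+M)\in\mathcal T(\mathcal N)$.*

### A. Special Cases

Setting $M=E=0$ gives the capacity region of hybrid classical-quantum stabilizer codes. For the channels in either theorem, it is the triangle $C/\chi+Q/Q_0\le1$. Setting $M=1$ in Theorem 1 recovers the dephasing region of [1].

An erasure channel with erasure probability $p$ has classical capacity $1-p$ and hashing rate $1-2p$. With these values of $\chi$ and $Q_0$, the inequalities (2)–(4) become those of the erasure-channel region in [1].

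## V. The Converse Proof

### A. Reduction to Three Entropies

This step follows [1], [19]. Take any sequence of codes with $n\to\infty$ and vanishing error, and choose decompositions that attain (5) up to $o(n)$. Let $\rho_x$ be the marginal of $\phi_x$ on $A'^n$, and define
$$
\alpha=\tfrac1nH(A|X),\qquad\beta=\tfrac1nH(B^n|X),\qquad\gamma=\tfrac1nH(AB^n|X)=\tfrac1nH(E^n|X).
$$
Continuity of conditional entropy and data processing give, up to $o(n)$,
$$
\begin{aligned}
n(C+2Q)&\le I(mR;B^nT_B)=I(mR;B^n|T_B)\le I(AX;B^n),\\
nQ&\le I(R\rangle B^nT_Bm)\le I(A\rangle B^nX)+nE,\\
n(C+Q)&\le I(m;B^nT_B)+I(R\rangle B^nT_Bm)\\
&=H(B^nT_B)-H(AB^n|m)\le H(B^n)+nE-H(AB^n|X).
\end{aligned}
$$
The equality in the first line holds because $T_B$ is independent of $mR$. Since $H(B^n)\le n$, we obtain, up to $o(1)$,
$$
C+2Q\le1+\alpha-\gamma,\qquad Q-E\le\beta-\gamma,\qquad C+Q-E\le1-\gamma. \tag{9}
$$

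### B. Channel Inputs of Small Nullity

**Lemma 1.** *Let $\phi^{AA'^n}$ be a pure state of nullity $\nu$, with marginal $\rho$ on $A'^n$.*

*(a) Let $Y\in\mathbb F_2^n$ be the outcome of measuring $\rho$ in the computational basis. For all but at most $\nu$ indices $i$, the bit $Y_i$ is either determined by $Y_{<i}$ or uniform given $Y_{<i}$.*

*(b) Some mixture $\bar\rho$ of Pauli conjugates of $\rho$ is the maximally mixed state of a stabilizer code and satisfies $0\le H(\bar\rho)-H(\rho)\le\nu$.*

*Proof.* Let $G$ be the stabilizer of $\phi$. The expectation of $\sigma_v$ is $\pm1$ on $G$ and zero outside $G^\perp$, and its square is constant on cosets of $G$. The quotient $G^\perp/G$ is a symplectic space of dimension $2\nu$.

(a) Let $U_0\subseteq U_1$ consist of those $z\in\mathbb F_2^n$ for which the operator $Z^z$ on $A'^n$ lies in $G$ and in $G^\perp$, respectively. Then $U_1/U_0$ embeds as an isotropic subspace of $G^\perp/G$, so its dimension is at most $\nu$. The Fourier coefficients of the law of $Y$ vanish outside $U_1$ and equal $\pm1$ on $U_0$. Hence this law is invariant under translation by the dual code $K$ of $U_1$, and it is supported on a coset of the dual code $K'$ of $U_0$.

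Call $i$ a *pivot* of a binary linear code if some codeword has its first nonzero entry at $i$. The number of pivots equals the dimension. If $i$ is a pivot of $K$, translation by such a codeword fixes $Y_{<i}$ and flips $Y_i$, so $Y_i$ is conditionally uniform. If $i$ is not a pivot of $K'$, then $Y_{<i}$ determines $Y_i$. This leaves $\dim K'-\dim K\le\nu$ indices.

(b) Let $S\subseteq V^n$ be the part of $G$ supported on $A'^n$. Averaging $\sigma_v\rho\sigma_v$ over $v\in S^\perp$ removes all Pauli coefficients outside $S$. The result $\bar\rho$ is the maximally mixed state of a code with stabilizer $S$, and $H(\bar\rho)=n-\dim S\ge H(\rho)$. Purity of $\phi$ gives $\sum_{v\in G^\perp/G}\langle\sigma_v\rangle^2=2^\nu$. Each coset of $G$ has at most $|S|$ elements supported on $A'^n$, so
$$
\operatorname{Tr}\rho^2=2^{-n}\sum_{v\in V^n}\langle\sigma_v\rangle^2\le2^{\dim S-n+\nu}.
$$
The claim follows from $H(\rho)\ge-\log\operatorname{Tr}\rho^2$. ∎

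### C. Converse for Theorem 1

We combine Lemma 1(a) with the chain-rule argument of Devetak and Shor [2]. Fix $x$, and let $Y$ be the outcome of measuring $\rho_x$. The environment's state can be produced by preparing each $E_i$ in the state $\sqrt{1-\varepsilon}\,|0\rangle+(-1)^{Y_i}\sqrt\varepsilon\,|1\rangle$. Put $a_i=H(Y_i|Y_{<i})$. Complete dephasing does not lower entropy, so $H(A)$ and $H(B^n)$ are both at most $H(Y)=\sum_ia_i$. Data processing and convexity of $\psi$ give
$$
H(E^n)=\sum_iH(E_i|E_{<i})\ge\sum_iH(E_i|Y_{<i})\ge\sum_i\psi(a_i).
$$
Every point $(a_i,\psi(a_i))$ lies in $\Gamma_1$. By Lemma 1(a), all but at most $\nu(\phi_x)$ of them are endpoints of $\Gamma_0$.

Let $(a,b)$ be the average of these points over $i$ and $x$. Then $\alpha,\beta\le a$ and $\gamma\ge b$. Also $(a,b)\in\Gamma_{M'}$ for some $M'\le\min\{1,M+o(1)\}$. The sets $\Gamma_M$ are compact and increase continuously with $M$. Passing to a convergent subsequence in (9) gives
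$$
\mathcal C_M(\mathcal N)\subseteq\bigcup_{(a,b)\in\Gamma_{\min\{1,M\}}}\mathcal P(a,b). \tag{10}
$$
The same inclusion, with $\Gamma_1$, holds for $\mathcal C(\mathcal N)$.

### D. Entropy Inequalities for Stabilizer Codes

We now consider a general qubit Pauli channel, and write $e^n$ for $n$ independent errors. For any subspace $S\subseteq V^n$, let $s$ and $s'$ be uniform on $S$ and $S^\perp$ and independent of $e^n$. Put $y=s+e^n$ and $y'=s'+e^n$, and define
$$
\begin{aligned}
D_E(S)&=nH(e)-H(e^n\bmod S)=H(s|y),\\
D_B(S)&=\dim S-H(e^n\bmod S^\perp)=2n-H(y').
\end{aligned}
$$
If $S$ is isotropic and the input is the maximally mixed state of a code with stabilizer $S$, then
$$
H(E^n)=nH(e)-D_E(S),\qquad H(B^n)=n-D_B(S). \tag{11}
$$
Indeed, distinct cosets of $S$ take the purified input to orthogonal states, and distinct cosets of $S^\perp$ take the code space to orthogonal spaces. Thus $D_E$ and $D_B$ are the amounts by which the code lowers the two output entropies.

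For a fixed site $i$, let the subscript $\sim i$ denote all other sites, and define
$$
S_0=\{s_{\sim i}:s\in S,\ s_i=0\},\qquad S_P=\{s_{\sim i}:s\in S,\ s_i\in\{0,P\}\}.
$$
If $S$ is isotropic, so is $S_P$. It is the stabilizer that remains after measuring $\sigma_P$ at site $i$.

We also use a decomposition of the noise into dephasing noises, an idea due to King [17]. Fix $P$ and let $\xi=\langle e,P\rangle$. For $j=0,1$, draw $v_j$ from the law of $e$ given $\langle e,P\rangle=j$, independently of $\xi$. If that event has probability zero, take any $v_j$ with $\langle v_j,P\rangle=j$. Then $e$ has the law of
$$
v_0+\xi P',\qquad P'=v_0+v_1,\qquad\langle P',P\rangle=1. \tag{12}
$$

**Lemma 2.** *Every isotropic $S$ satisfies $D_E(S)\le f\dim S$.*

*Proof.* We use induction on $\dim S$, the case $S=0$ being trivial. Choose $i$ and $P$ such that some element of $S$ equals $P$ at site $i$, and write $e_i$ as in (12). Isotropy gives $P'_i\notin S$, so $\dim S_{P'}=\dim S-1$.

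Condition on $v_0$ and $v_1$. The variable $e^n\bmod S$ then determines $e_{\sim i}\bmod S_{P'}$. Together with $e_{\sim i}$, it also determines $\xi$. Therefore
$$
H(e^n\bmod S)\ge\mathbb E_{P'}H(e_{\sim i}\bmod S_{P'})+H(\xi).
$$
Since $H(e)-H(\xi)\le f$, this gives $D_E(S)\le f+\mathbb E_{P'}D_E(S_{P'})$. ∎

The next inequality is the main step in the proof of Theorem 2.

**Proposition 1.** *Let $0<\varepsilon\le1/100$ and $\lambda=f/\chi$. For every $n$ and every isotropic $S\subseteq V^n$,*
$$
D_E(S)\le\lambda\,D_B(S). \tag{13}
$$
*The constant is optimal: equality holds for $n=1$ and $S=\{0,P\}$, where $P$ attains the minimum in the definition of $\chi$.*

The proof removes sites by measurement for as long as this makes (13) no easier to satisfy. When no site can be removed, $y$ nearly determines every coordinate of $s$, and cruder estimates suffice. We need two lemmas. The first is proved in Appendix B.

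**Lemma 3.** *Let $W$ be a $V$-valued variable independent of $e$, and let $u,\xi$ be independent bits. Then:*

*(a) $1-H(u+\xi)\ge(1-H(\xi))(1-H(u))$.*

*(b) $2-H(W+e)\ge Q_0\,(2-H(W))$.*

*(c) $H(W)\le\sum_PH(W|\langle W,P\rangle)$.*

*(d) If $\varepsilon\le1/100$, then $H(W|W+e)\le\frac16H(W)+\varepsilon$.*

These inequalities are affine in the entropies that involve $u$ or $W$. They therefore remain true after conditioning on side information, provided the noise is independent of the variable and the side information jointly.

Put $\tau=\log_4(1+6\sqrt\varepsilon)$. Appendix C checks that, for $0<\varepsilon\le1/100$,
$$
H(e)\le0.097,\qquad\lambda\,(1-4H(e))\ge2\varepsilon,\qquad\tau<Q_0,\qquad(\tau/Q_0)^4\le\lambda. \tag{14}
$$
For a set $J$ of sites, let $S[J]$ be the subspace of $S$ supported in $J$. Let $r_S(t)=\mathbb E\dim S[J]$, where $J$ contains each site independently with probability $t$.

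**Lemma 4.** *For $\varepsilon\le1/100$, every subspace $S\subseteq V^n$ satisfies $D_E(S)\le r_S(\tau)$ and $D_B(S)\ge r_S(Q_0)$.*

The first bound uses a quaternary form of Samorodnitsky's comparison between weight enumerators and erasures [20], [21]. We include a proof.

*Proof.* Let $p$ be the law of $e$, and let $P,P',P''$ be the nonzero elements of $V$. By the Cauchy–Schwarz inequality,
$$
\sum_v\sqrt{p_vp_{v+P}}\le2\sqrt{(p_0+p_{P'})(p_P+p_{P''})}\le z,\qquad z=2\sqrt\varepsilon .
$$
We have $D_E(S)=H(e^n|e^n\bmod S)$. Bound the entropy in each coset by the Rényi entropy of order $1/2$, and apply Jensen's inequality. This gives
$$
D_E(S)\le\log\sum_{s\in S}\sum_{v\in V^n}\sqrt{p^n(v)\,p^n(v+s)}\le\Phi(z,\dots,z),
$$
where $\Phi(z_1,\dots,z_n)=\log\sum_{s\in S}\prod_{i:s_i\neq0}z_i$.

Fix all arguments except $z_i$ in $[0,1]$. The weight that they assign to $s_{\sim i}$ is a mixture of indicator functions of subspaces. Hence no coset of $S_0$ has more total weight than $S_0$. It follows that $\Phi=\text{const}+\log(1+cz_i)$ for some $c\in[0,3]$. The concave function $c\mapsto(1+c)^\tau$ agrees with $1+cz$ at $c=0$ and $c=3$, so $\log(1+cz)\le\tau\log(1+c)$. We may thus replace $z_i=z$ by a Bernoulli($\tau$) variable without lowering the expectation of $\Phi$. Doing so at every site gives $r_S(\tau)$.

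For the second bound, write
$$
2n-H(y')=\big[2(n-1)-H(y'_{\sim i})\big]+\big[2-H(s'_i+e_i|y'_{\sim i})\big].
$$
Replace the noise at site $i$ by no noise with probability $Q_0$, and by uniform noise otherwise. By Lemma 3(b), the displayed quantity does not increase on average, whatever the independent noises at the other sites. Repeat this at every site. If $J$ is the set of noiseless sites, the final value is $2n-\dim(S^\perp+V^{J^c})=\dim S[J]$. ∎

*Proof of Proposition 1.* We use induction on $n$, the case $n=0$ being trivial. Put $\chi_P=1-H(\langle e,P\rangle)$, so that $1/2\le\chi_P\le\chi$.

*Step 1: stabilizers of weight one.* Suppose that $P_i\in S$. By isotropy, $S$ is the direct sum of $\{0,P_i\}$ and $S_0$. The first summand contributes $\chi_P-Q_0$ to $D_E$ and $\chi_P$ to $D_B$. Their ratio is at most $1-Q_0/\chi=\lambda$, with equality when $\chi_P=\chi$. Induction handles $S_0$. From now on, assume that $S$ has no element of weight one.

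*Step 2: measuring a site does not increase $D_B$ on average.* Fix $i$ and put $u_P=\langle s'_i,P\rangle$. This bit is uniform because $P_i\notin S$. The vector $s'_{\sim i}$ is uniform on $S_0^\perp$, and given $u_P$ it is uniform on a coset of $S_P^\perp$. Hence
$$
\begin{aligned}
D_B(S)-D_B(S_0)&=2-H(y'_i|y'_{\sim i}),\\
D_B(S_P)-D_B(S_0)&=I(u_P;y'_{\sim i})=1-H(u_P|y'_{\sim i}).
\end{aligned}
$$
Any two of the three bits $\langle y'_i,P\rangle=u_P+\langle e_i,P\rangle$ determine $y'_i$. Apply subadditivity to each pair, average over the pairs, and use Lemma 3(a):
$$
2-H(y'_i|y'_{\sim i})\ge\frac23\sum_P\chi_P\big[1-H(u_P|y'_{\sim i})\big].
$$
Since $\chi_P\ge1/2$, we obtain $D_B(S)\ge\frac13\sum_PD_B(S_P)$.

*Step 3: either a site can be measured or all sites are nearly determined.* If some site satisfies $D_E(S)\le\frac13\sum_PD_E(S_P)$, then Step 2 and induction prove (13). Assume that no site does. Because $s_{\sim i}$ determines $s$, we have $D_E(S_P)=H(s|y_{\sim i},\langle s_i,P\rangle)$. The chain rule then gives
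$$
D_E(S)-D_E(S_0)=H(s_i|y),\qquad D_E(S_P)-D_E(S_0)=H(s_i|y_{\sim i},\langle s_i,P\rangle).
$$
By our assumption and Lemma 3(c), $H(s_i|y_{\sim i})<3H(s_i|y)$. Lemma 3(d) now yields $H(s_i|y)\le\frac12H(s_i|y)+\varepsilon$. Thus
$$
H(s_i|y)\le2\varepsilon\qquad\text{for every }i. \tag{15}
$$

*Step 4: the dense part.* Choose a set $F$ of sites that maximizes $\dim S[F]-|F|/4$, and put $d=\dim S[F]$. Comparison with the empty set gives $|F|\le4d$. Let $\tilde S$ be the projection of $S$ onto the sites outside $F$, so that $\dim S=d+\dim\tilde S$. The space $\tilde S$ need not be isotropic.

Given $s_{F^c}$, the vector $s$ lies in a known coset of $S[F]$. It is then determined by a fixed set of at most $d$ further coordinates. By (15),
$$
D_E(S)\le H(s_{F^c}|y_{F^c})+H(s|s_{F^c},y)\le D_E(\tilde S)+2\varepsilon d. \tag{16}
$$
Also, $e^n\bmod S^\perp$ is determined by $e_F$ and $e_{F^c}\bmod\tilde S^\perp$. Hence
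$$
D_B(S)\ge D_B(\tilde S)+d-|F|H(e)\ge D_B(\tilde S)+(1-4H(e))\,d. \tag{17}
$$
By (14), (16), and (17), it remains to prove (13) for $\tilde S$.

*Step 5: the sparse part.* For $J\subseteq F^c$, the choice of $F$ gives
$$
\dim\tilde S[J]=\dim S[F\cup J]-d\le|J|/4 .
$$
Applying this to the support of $\tilde S[J]$ shows that the support has at least $4\dim\tilde S[J]$ sites. Deleting any one of them from $J$ lowers the dimension. Differentiating $r=r_{\tilde S}$ therefore gives
$$
t\,r'(t)=\mathbb E\sum_{i\in J}\big(\dim\tilde S[J]-\dim\tilde S[J\setminus\{i\}]\big)\ge4\,r(t).
$$
So $r(t)/t^4$ is nondecreasing. Lemma 4 and (14) now give
$$
D_E(\tilde S)\le r(\tau)\le(\tau/Q_0)^4\,r(Q_0)\le\lambda D_B(\tilde S).\qquad\blacksquare
$$

### E. Converse for Theorem 2

Fix $x$ and write $\rho=\rho_x$. Let $\bar\rho$ be the state from Lemma 1(b), let $S$ be its stabilizer, and put $\Delta=H(\bar\rho)-H(\rho)\le\nu(\phi_x)$. Conjugating the input of a Pauli channel by a Pauli operator changes neither output entropy. Concavity of entropy and monotonicity of the Holevo information thus give
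$$
H(B^n)_\rho\le H(B^n)_{\bar\rho},\qquad H(E^n)_{\bar\rho}-H(E^n)_\rho\le\Delta .
$$
By (11), it follows that $nH(e)-H(E^n)_\rho\le D_E(S)+\Delta$. Proposition 1 bounds $D_E(S)$ by $\lambda(n-H(B^n)_\rho)$, and Lemma 2 bounds it by $f(n-H(\rho)-\Delta)$. Averaging over $x$ gives, up to $o(1)$,
$$
H(e)-\gamma\le\lambda(1-\beta)+M,\qquad H(e)-\gamma\le f(1-\alpha)+(1-f)M.
$$
Add the second and third inequalities of (9) with weights $\lambda$ and $1-\lambda=Q_0/\chi$. Then add the first and third with weights $f$ and $1-f$. In the limit, the results are
$$
\frac{Q_0}{\chi}C+Q\le Q_0+E+M,\qquad C+(1+f)Q\le\chi+(1-f)(E+M).
$$
Inequality (2) follows from the entanglement-assisted classical capacity and super-dense coding. Hence $(C,Q,E+M)\in\mathcal T(\mathcal N)$. ∎

## VI. The Direct Coding Theorem

### A. Father Codes with Clifford Encoders

The following form of the father protocol is known [22]. We recall why its encoder can be taken to be Clifford.

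**Proposition 2.** *Consider a channel with $k$ input qubits, and evaluate entropies on a maximally entangled input. If $Q,E\ge0$ satisfy $Q<\frac12I(A;B)$ and $Q<I(A\rangle B)+E$, then stabilizer encoders achieve $(0,Q,E)$.*

*Proof.* Replace $E$ by $\min\{E,\,k-\frac12I(A;B)\}$. Both hypotheses still hold, and now $Q+E\le k$. Take $N$ copies of the maximally entangled input and apply a random Clifford unitary $U$ to the reference. Split the reference into $R$ with $\lfloor NQ\rfloor$ qubits, $T_B$ with $\lfloor NE\rfloor$ qubits, and a remainder. Measure the remainder in the computational basis.

The decoupling theorem [23] uses only that $U$ comes from a unitary two-design. It states that $R$ and the outcome become maximally mixed and independent of the environment, on average over $U$, if $H(A|E)+E-Q>0$. This condition holds because $H(A|E)=I(A\rangle B)$. Fix a good $U$ and a good outcome. Uhlmann's theorem supplies a decoder on $B^NT_B$. Alice prepares the same input state by appending the outcome as an ancilla and applying the Clifford unitary $U^{\mathsf T}$. ∎

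Proposition 2 gives the second and fourth points of (1), and super-dense coding gives the third. The first needs only a classical code sent in the best Pauli eigenbasis. So stabilizer encoders achieve $\mathcal T(\mathcal N)$, which completes the proof of Theorem 2.

### B. Corner Points

The polyhedron $\mathcal P(a,b)$ lies over the triangle $C,Q\ge0$, $C+2Q\le1+a-b$. It consists of the points with $E\ge\max\{0,\,Q-a+b,\,C+Q-1+b\}$. The three regions on which this maximum is linear are quadrilaterals, possibly degenerate. Their vertices give the origin and the points
$$
\begin{gathered}
(0,\,a-b,\,0),\qquad(1-a,\,a-b,\,0),\qquad(1-b,\,0,\,0),\\
\Big(1-a,\,a-\tfrac b2,\,\tfrac b2\Big),\qquad(1+a-b,\,0,\,a),\qquad\Big(0,\,\tfrac{1+a-b}2,\,\tfrac{1-a+b}2\Big).
\end{gathered} \tag{18}
$$
Thus $\mathcal P(a,b)$ is their convex hull, extended in the direction of increasing $E$. Both (7) and (18) are affine in $(a,b)$. For parameter pairs $g,g'$ and $0\le t\le1$, it follows that
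$$
\mathcal P(tg+(1-t)g')=t\,\mathcal P(g)+(1-t)\,\mathcal P(g'). \tag{19}
$$

### C. Shaping with One Unit of Magic per Channel Use

**Proposition 3.** *For the dephasing channel and $0\le a\le1$, $\mathcal P(a,\psi(a))\subseteq\mathcal C_1(\mathcal N)$.*

*Proof.* We use a coherent version of classical shaping by coset leaders [24]. Since $\mathcal C_1(\mathcal N)$ is closed, we may take $a=h(\mu)$ with $0<\mu<1/2$. Linear codes attain the sphere-covering bound asymptotically [25]. Hence there are $k\times\ell$ binary matrices $\mathsf H$, with $k/\ell\to a$, such that every $u\in\mathbb F_2^k$ has a preimage $g(u)$ of weight at most $\mu\ell$. Define the isometry
$$
\mathsf V|u\rangle=|g(u)\rangle .
$$
Its Choi vector $\sum_u|u\rangle|g(u)\rangle$ lives on $k+\ell$ qubits. The equations $\mathsf Hg(u)=u$ supply $k$ independent stabilizers of $Z$ type, so its nullity is at most $\ell$. Applying $\mathsf V$ to part of a state is equivalent to appending this vector and postselecting on a Bell measurement. Each application therefore raises the nullity by at most $\ell$.

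On a block of $\ell$ channel uses, Alice applies $\mathsf V$ to $k$ qubits and then applies $X^c$ for a word $c\in\ker\mathsf H$ of her choice. Every binary string is uniquely of the form $g(u)+c$. Bob can measure $c$ without error, because this measurement commutes with the noise. He then undoes $X^c$ and $\mathsf V$. The block thus provides $\ell-k$ noiseless bits and a generalized dephasing channel on $k$ qubits that does not depend on $c$.

For a maximally entangled input, the latter channel has $H(A)=H(B)=k$. Let $\mu_i$ be the probability that $g(u)_i=1$ for uniform $u$. The $\mu_i$ have average at most $\mu$. The environment entropy $\psi(h(\cdot))$ is concave and symmetric about $1/2$, so
$$
H(E^\ell)\le\sum_i\psi(h(\mu_i))\le\ell\,\psi(a).
$$
Apply Proposition 2 across many blocks and let $\ell\to\infty$. With $b=\psi(a)$, this achieves the second and fourth points of (18). The first point discards the bits, and the third uses the qubits as bits. The fifth and sixth follow from the fourth by super-dense coding and by teleportation. All of Alice's operations other than $\mathsf V$ are stabilizer operations, so the magic is at most $n$. ∎

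### D. Completing the Proof of Theorem 1

Proposition 3, (19), and (10) show that
$$
\mathcal C_1(\mathcal N)=\mathcal C(\mathcal N)=\bigcup_{\Gamma_1}\mathcal P .
$$
We also have $\bigcup_{\Gamma_0}\mathcal P=\mathcal T(\mathcal N)$. Indeed, the union is convex and contains the points (1). Conversely, when $b=fa$, the first inequality of (7) implies (2). Combining the third inequality with either of the other two, with weights $1-f$ and $f$, gives (3) and (4).

Equation (19) now gives the second equality in (8). To achieve this set, Alice uses a code of magic rate one on a fraction $M$ of the channel uses and a stabilizer encoder on the rest. The converse is (10). ∎

## VII. The Cost of Beating Time-Sharing

### A. The Dephasing Channel

With $b=\psi(a)$, the second, fourth, and fifth points of (18) trace the Devetak–Shor curve, the classically-enhanced father curve, and Shor's curve.

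**Corollary 1.** *Consider the dephasing channel, with encoders built from stabilizer operations and $T$ gates. Achieving a point on any of these three curves with $0<a<1$ requires at least $n-o(n)$ $T$ gates. For a fixed interior point of $\mathcal C(\mathcal N)$ outside $\mathcal T(\mathcal N)$, $\Theta(n)$ $T$ gates are necessary and sufficient.*

*Proof.* Suppose that such a curve point lies in $\mathcal P(a',b')$ with $(a',b')\in\Gamma_M$. In all three cases, (7) gives $b'\le\psi(a)$ and $a-\psi(a)\le a'-b'$. We also have $b'\ge\psi(a')$. Both $\psi(a)$ and $a-\psi(a)$ are strictly increasing, so $(a',b')=(a,\psi(a))$. By strict convexity, this is an extreme point of $\Gamma_1$ that is not in $\Gamma_0$. It lies in $\Gamma_M$ only if $M=1$. The converse applies along every subsequence of codes, so the first claim follows.

A point outside $\mathcal T(\mathcal N)$ is also outside $\mathcal C_M(\mathcal N)$ for some $M>0$, which gives the linear lower bound. For the upper bound, consider the rates achieved by time-sharing among the codes of Proposition 3 with fixed block lengths $\ell$. They form a convex set that is dense in $\mathcal C(\mathcal N)$, and so this set contains the interior. For fixed $\ell$, a Toffoli circuit of fixed size computes $g(u)$, and CNOT gates erase $u=\mathsf Hg(u)$. The whole encoder then uses $O(n)$ $T$ gates. ∎

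### B. Low-Noise Pauli Channels

**Corollary 2.** *For every qubit Pauli channel with $0<\varepsilon\le1/100$, unrestricted codes achieve a triple with $E=0$ that violates (3), and a triple with $Q=0$ that violates (4). As $M\to0$, the maximum of $C/\chi+Q/Q_0$ over $(C,Q,0)\in\mathcal C_M(\mathcal N)$ is $1+\Theta(M)$, with constants that depend on the channel.*

*Proof.* Relabel the Pauli operators so that $Z$ is the likeliest nontrivial error. Then $\xi=\langle e,Z\rangle$ has $H(\xi)=1-\chi$. Given $\xi=j$, the channel is a fixed Pauli operator composed with dephasing of some probability $q_j$, and $0<q_0\le1/100$. Let $\psi_j$ be the corresponding function (6), and put $f_j=\Pr\{\xi=j\}h(q_j)$. Then $f=f_0+f_1$, where $f_1\le2\varepsilon/3$ and, by Appendix C, $f_0\ge3.2\varepsilon$.

Use the equiprobable inputs $\operatorname{diag}(\mu,1-\mu)$ and $\operatorname{diag}(1-\mu,\mu)$, and put $a=h(\mu)$. This ensemble has $H(B)=1$, $\alpha=a$, and $\beta\ge a$. The entropy bound for mixtures gives $\gamma\le H(\xi)+\sum_j\Pr\{\xi=j\}\psi_j(a)$. Hence
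$$
H(e)-\gamma\ge\sum_j\Pr\{\xi=j\}\big(\psi_j(1)-\psi_j(a)\big).
$$
By convexity, the term $j=1$ is at least $f_1(1-a)$. Formula (20) below and the bound $h(q)\le q(1+\ln\frac1q)/\ln2$ give
$$
\psi_0'(1)=\frac{2q_0(1-q_0)}{1-2q_0}\ln\frac{1-q_0}{q_0}\ge2q_0\ln\frac{0.99}{q_0}>1.13\,h(q_0).
$$
Also $\chi\ge1-h(0.01)>1/1.1$. For $a<1$ close to one, we conclude that
$$
H(e)-\gamma\ge(1.13f_0+f_1)(1-a)\ge1.1f(1-a)>\lambda(1-a).
$$
The last expression is at least $\lambda(1-\beta)$ and at least $f(1-a)$. The triples $(1-\beta,\,\beta-\gamma,\,0)$ and $(1+a-\gamma,\,0,\,a)$ are achievable [2], [3]. Substitution shows that they violate (3) and (4), respectively.

The codes for the first triple have states $\phi_x$ on at most $2n$ qubits, and hence magic rate at most two. Using them on a fraction $M/2$ of the channel uses, with hashing on the rest, gives a gain proportional to $M$. Theorem 2 bounds the gain by $M/Q_0$. ∎

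## VIII. Conclusion

For the dephasing channel and for low-noise qubit Pauli channels, the entire advantage of trade-off coding over time-sharing comes from magic in the encoder. Any fixed advantage needs a number of non-Clifford gates that is linear in the block length. For the dephasing channel, we found the exact dependence of the capacity region on stabilizer nullity.

### A. Gate Counts

Theorem 1 is exact for nullity. For the number of $T$ gates it gives only a lower bound, and the constant in our $O(n)$ upper bound depends on the distance to the boundary. We do not know whether $O(n)$ gates suffice on the trade-off curve itself.

### B. Other Pauli Channels

We did not optimize the constant $1/100$. Some restriction on the noise is necessary, because degenerate stabilizer codes beat the hashing rate on very noisy channels [26] and so violate (3). For a general Pauli channel and $M>0$, we have only bounds. It is open whether the last expression in (8) describes the region of the low-noise depolarizing channel.

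## Appendix A: Properties of the Function $\psi$

Let $0<\kappa<1$. Differentiation gives $L'(x)=\Lambda(x)/(2\ln2)$, where
$$
\Lambda(x)=\frac{\operatorname{artanh}\sqrt{1-x}}{\sqrt{1-x}}=\int_0^\infty\frac{dv}{1+x\sinh^2v}.
$$
Hence
$$
\psi'(L(x))=\frac{\kappa\,\Lambda(\kappa x)}{\Lambda(x)}. \tag{20}
$$
The integral shows that $x\Lambda(x)$ is strictly increasing, so $0<\psi'<1$. Substituting $\sinh v=\exp w$ gives
$$
\Lambda(\exp u)=\int_{-\infty}^{\infty}\frac{dw}{\sqrt{1+\exp(-2w)}\,\big(1+\exp(u+2w)\big)}.
$$
The integrand is jointly log-concave in $(u,w)$. By Prékopa's theorem, marginals of log-concave functions are log-concave [27], so $\ln\Lambda(\exp u)$ is concave. Thus (20) is nondecreasing in $x$. It is analytic, tends to $\kappa$ as $x\to0$, and equals $\kappa\Lambda(\kappa)>\kappa$ at $x=1$. It is therefore strictly increasing, and $\psi$ is strictly convex. For $\kappa\in\{0,1\}$, which can occur for $\psi_1$ in Corollary 2, the function is linear.

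## Appendix B: Proof of Lemma 3

(a) For fixed $\xi$, the entropy $H(u+\xi)$ is a convex function of $H(u)$ [28]. It lies below the chord from $(0,H(\xi))$ to $(1,1)$.

(b) The claim is equivalent to $I(e;W+e)\le H(e)(2-H(W))$. Suppose first that $e$ takes two values that differ by $P$. Part (a), conditioned on $\langle W,P\rangle$, gives
$$
I(e;W+e)\le H(e)\big(1-H(W|\langle W,P\rangle)\big)\le H(e)\big(2-H(W)\big).
$$
In general, write $e$ as in (12). Since $\xi$ is independent of $(v_0,v_1)$,
$$
I(e;W+e)\le I(\xi;W+e\,|\,v_0,v_1)+I(e;W+e\,|\,\xi).
$$
Each term involves a two-valued noise. They are at most $H(\xi)(2-H(W))$ and $H(e|\xi)(2-H(W))$, respectively.

(c) Let $w$ be the law of $W$. For $w_v>0$,
$$
\log\frac1{w_v}=\log\Big(1+\sum_P\frac{w_{v+P}}{w_v}\Big)\le\sum_P\log\frac{w_v+w_{v+P}}{w_v}.
$$
Now average over $v$.

(d) Translate $W$ so that its likeliest value is $0$, and put $\omega=\Pr\{W\ne0\}\le3/4$. If $\omega\ge0.15$, then $H(W)/6\ge h(0.15)/6>0.1$, while $H(W|W+e)\le H(e)\le0.097$. So assume $\omega<0.15$.

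Define
$$
\varphi(x,x')=(x+x')\,h\Big(\frac x{x+x'}\Big)=\inf_{0<t<1}\Big[x\log\frac1t+x'\log\frac1{1-t}\Big],
$$
which is nondecreasing in both arguments. Reveal whether $W$ and $e$ are both nonzero, an event of probability $\omega\varepsilon$. On that event, $W$ has at most three values. Off it, the only uncertainty given $W+e$ is which of $W$ and $e$ is nonzero. Therefore
$$
H(W|W+e)\le h(\omega\varepsilon)+\omega\varepsilon\log3+\varphi(\omega,\varepsilon).
$$
We have $h(t)\le t\log\frac1t+t/\ln2$ and $\varepsilon(\log\frac3\varepsilon+1/\ln2)\le0.097$. So the first two terms sum to at most $0.01\,h(\omega)+0.097\,\omega$. It suffices to show that
$$
\varphi(\omega,\varepsilon)+0.097\,\omega\le0.156\,h(\omega)+\varepsilon .
$$
For $\omega\le0.02$, use $\varphi\le\omega+\varepsilon$ and $h(\omega)\ge7.07\,\omega$. For $0.02\le\omega\le0.15$, take $t=3/4$ to get $\varphi\le0.416\,\omega+2\varepsilon$. The function $0.156\,h(\omega)-0.513\,\omega$ is concave. It exceeds $0.011$ at $\omega=0.02$ and $0.018$ at $\omega=0.15$, so it exceeds $\varepsilon$ on the whole interval. ∎

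## Appendix C: The Numerical Bounds

Let $0<\varepsilon\le1/100$. First, $H(e)\le h(\varepsilon)+\varepsilon\log3\le0.097$, so $Q_0\ge0.903$.

The likeliest nontrivial error $P$ has probability $p_P\ge\varepsilon/3$. The contribution of the event $\langle e,P\rangle=0$ to $H(e|\langle e,P\rangle)$ is $f_0=\varphi(1-\varepsilon,p_P)$. Hence
$$
f\ge f_0\ge\frac\varepsilon3\log\Big(1+\frac{3(1-\varepsilon)}\varepsilon\Big)+(1-\varepsilon)\log\Big(1+\frac\varepsilon{3(1-\varepsilon)}\Big)\ge\frac\varepsilon3(\log298+1.44)\ge3.2\,\varepsilon .
$$
Since $\lambda=f/(1-H(e)+f)$ increases with $f$,
$$
\lambda(1-4H(e))\ge3.2\,\varepsilon\,\frac{1-4H(e)}{1.032-H(e)}\ge3.2\,\varepsilon\,\frac{0.612}{0.935}>2\varepsilon .
$$
Finally, $\ln(1+x)/\sqrt x$ increases on $(0,1]$, so $\tau^4/\varepsilon$ increases with $\varepsilon$ on our range. At $\varepsilon=1/100$ we have $\tau=\log_41.6<0.3391$. Thus $\tau<Q_0$, $\tau^4\le1.33\,\varepsilon$, and
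$$
(\tau/Q_0)^4\le2.1\,\varepsilon\le f\le\lambda .
$$
This proves (14).
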